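# A Short Proof of the Asymptotic Certainty of Uncertain Naïve Bayes via Symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—A naïve Bayes network trained on limited data can represent its likelihoods by Dirichlet posteriors. Kaplan and Hare analyzed such a network with a binary parent and categorical observation nodes whose true likelihoods are independent and identically distributed and whose training sets have bounded size. If the average *quasi-divergence* has a nonzero limit as nodes are added, then the aleatoric and epistemic uncertainties both vanish, and the sign of the limit decides whether the declaration is true. This paper gives a shorter, self-contained proof of their theorem, including the closed form of the quasi-divergence. The closed form follows from the symmetry of the training samples, with no binomial sum to evaluate. Grouping the nodes by training size then removes the need for a variance bound.**

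***Index Terms*—Naïve Bayes, second-order probabilities, exchangeability, law of large numbers**

## I. Introduction

Naïve Bayes fuses observations by multiplying their likelihoods. When the likelihoods are learned from a few examples, the fused class probability is itself uncertain. One response is to work with sets of probabilities, as the naive credal classifier does [1]. Another is to propagate a posterior distribution over the likelihoods to the queried probability [2], [3]. The resulting second-order distribution gives measures of both aleatoric and epistemic uncertainty [4].

Kaplan and Hare [5] determined how the second approach behaves as the number of observation nodes grows while the training data per node stay bounded. Provided that an average quasi-divergence is nonzero, the inference becomes certain, and it is wrong when that average is negative. Their proof is the only earlier one known to us. It rests on two lemmas. The first finds the mean log-likelihood ratio by differentiating a binomial sum of digamma values, reindexing, and integrating back. The second bounds the variance through the law of total variance and estimates for the digamma and trigamma functions.

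This paper shortens the first step and eliminates the second. The mean follows from the observation that $j$ identically distributed terms share the mean of their sum equally. The variance is unnecessary because bounded training sizes allow only finitely many kinds of node, and the strong law for independent and identically distributed (i.i.d.) variables applies to each kind.

The theorem and the quasi-divergence are due to [5], and the tools used here are classical. The underlying harmonic-number identity is derived by a recurrence in [6, Sec. 1.2.7] and by Euler's transform in [7]. It also governs the bias of certain entropy estimators [8]. The symmetry step adapts the textbook exercise that $E[X_1/(X_1+\cdots+X_j)]=1/j$ for positive i.i.d. variables. The contribution is the proof assembled from these tools.

Sections II and III describe the precise and uncertain networks. Section IV proves the theorem from one lemma, whose proof is in Appendix A. Section V gives examples, Section VI compares the two proofs, and Section VII concludes.

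## II. Precise Naïve Bayesian Networks

The parent node takes a value $h\in\{0,1\}$, with prior log-odds $\lambda\in\mathbb R$ in favor of $h=1$. It has $Z$ conditionally independent children with values $z_i\in\{1,\dots,K\}$, where $K\ge2$. Given $h$, child $i$ has the probability mass function (pmf) $\mathbf p_{i,h}=(p_{i,h,1},\dots,p_{i,h,K})$. For positive likelihoods, Bayes' rule reads

$$
p(h=1\mid \mathbf z)=\sigma\left(\lambda+\sum_{i=1}^{Z}\log\frac{p_{i,1,z_i}}{p_{i,0,z_i}}\right),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}
$$

Throughout, the true parent value is $h=1$. The other case follows by exchanging the labels.

## III. Uncertain Naïve Bayesian Networks

The pmf $\mathbf p_{i,h}$ is now learned from $N_{i,h}$ samples. These sizes are nonrandom and may vary with both node and class, subject to

$$
0\le N_{i,h}\le\tilde N<\infty. \tag{2}
$$

Following [5], the nodes are generated independently, each in three stages.

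1. The true pmfs $\mathbf p_{i,1}$ and $\mathbf p_{i,0}$ are drawn independently from fixed distributions $f_1$ and $f_0$ on the simplex. Point masses and zero entries are allowed.
2. Given these pmfs, an observation $z_i$ is drawn from $\mathbf p_{i,1}$, and $N_{i,h}$ training samples are drawn from each $\mathbf p_{i,h}$, all independently. The training counts are denoted by $\mathbf n_{i,h}$.
3. Given the first two stages, $\hat{\mathbf p}_{i,1}$ and $\hat{\mathbf p}_{i,0}$ are drawn independently from their posteriors under a uniform prior, so that $\hat{\mathbf p}_{i,h}\sim\mathrm{Dirichlet}(\mathbf n_{i,h}+\mathbf 1)$.

One run of the third stage over all nodes is a Monte Carlo *trace*. Inserting it in (1) gives the queried probability

$$
P_Z=\sigma(\lambda+\mathcal L_Z),\qquad \mathcal L_Z=\sum_{i=1}^Z\ell_i,\qquad \ell_i=\log\hat p_{i,1,z_i}-\log\hat p_{i,0,z_i}. \tag{3}
$$

Let $\mathcal X$ denote all the observations and training counts. The second-order distribution of the query is the law of $P_Z$ given $\mathcal X$. Its aleatoric and epistemic uncertainties are

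$$
\mathrm{AU}_Z=E[\eta(P_Z)\mid\mathcal X],\qquad \mathrm{EU}_Z=\eta\big(E[P_Z\mid\mathcal X]\big)-\mathrm{AU}_Z. \tag{4}
$$

Here $\eta(x)=-x\log x-(1-x)\log(1-x)$ is the binary entropy, which is continuous on $[0,1]$ and zero at both ends.

## IV. Theory

Write

$$
H_n=\sum_{j=1}^n\frac1j,\qquad L_N(p)=-\sum_{j=1}^N\frac{(1-p)^j}{j},
$$

with empty sums equal to zero. The *uncertain quasi-divergence* of node $i$ [5, Eq. (13)] is

$$
D_i=\sum_{k=1}^Kp_{i,1,k}\Big(L_{N_{i,1}}(p_{i,1,k})-L_{N_{i,0}}(p_{i,0,k})\Big)+\sum_{j=1}^{K-1}\left(\frac1{N_{i,0}+j}-\frac1{N_{i,1}+j}\right). \tag{5}
$$

As in [5, Eq. (17)], the constant $\bar D$ is the almost sure limit

$$
\bar D=\lim_{Z\to\infty}\frac1Z\sum_{i=1}^ZD_i. \tag{6}
$$

If the training sizes do not depend on $i$, the $D_i$ are bounded and i.i.d. The limit then exists and is the mean of (5) under $f_1$ and $f_0$, which is [5, Eq. (18)]. If the sizes vary, the existence of the limit is part of the hypothesis.

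The proof needs a single computation.

**Lemma 1.** *Let $\mathbf n$ be the counts of $N$ independent samples from a $K$-valued pmf $\mathbf p$, and given $\mathbf n$, let $\hat{\mathbf p}\sim\mathrm{Dirichlet}(\mathbf n+\mathbf 1)$. Then for every $k$,*

$$
E[\log\hat p_k]=L_N(p_k)-\sum_{j=1}^{K-1}\frac1{N+j}. \tag{7}
$$

*In particular, $E|\log\hat p_k|\le H_{N+K-1}$.*

*Proof.* The proof is given in Appendix A. □

**Theorem 1** (Kaplan and Hare [5]). *In the model of Section III, suppose that the limit (6) exists. Then $\mathcal L_Z/Z\to\bar D$ almost surely. If $\bar D\ne0$, then almost surely*

$$
\mathrm{AU}_Z\to0\quad\text{and}\quad\mathrm{EU}_Z\to0.
$$

*Moreover, $P_Z$ and $E[P_Z\mid\mathcal X]$ tend almost surely to $1$ if $\bar D>0$, which is the true declaration, and to $0$ if $\bar D<0$, which is the false one.*

*Proof.* Given the true pmfs, $z_i$ equals $k$ with probability $p_{i,1,k}$ and is independent of $(\hat{\mathbf p}_{i,1},\hat{\mathbf p}_{i,0})$. Lemma 1 therefore shows that $\ell_i$ is integrable and that $E[\ell_i\mid\mathbf p_{i,1},\mathbf p_{i,0}]=D_i$. Thus the variables $\ell_i-D_i$ have mean zero.

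Group the nodes by the pair $(N_{i,1},N_{i,0})$. By (2) there are finitely many groups, and within each group the variables $\ell_i-D_i$ are i.i.d. By the strong law of large numbers, their sum over the members $i\le Z$ of an infinite group is almost surely $o(Z)$. The same is trivially true of a finite group. Adding over the groups gives

$$
\mathcal L_Z=\sum_{i=1}^ZD_i+o(Z)=Z\bar D+o(Z)\quad\text{almost surely}. \tag{8}
$$

By (3), $P_Z\to c$ almost surely, where $c=1$ if $\bar D>0$ and $c=0$ if $\bar D<0$. Bounded convergence for conditional expectations gives $E[P_Z\mid\mathcal X]\to c$ and $\mathrm{AU}_Z\to\eta(c)=0$ almost surely. Hence $\mathrm{EU}_Z\to\eta(c)-0=0$. □

Every trace converges almost surely to the same $c$. The conclusions therefore also hold when the expectations in (4) are replaced by averages over any fixed number of Monte Carlo traces.

## V. Examples

Suppose that all nodes have the same pmfs $\mathbf p_1,\mathbf p_0$ and use $N$ training samples per class. Then (5) gives

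$$
\bar D=\sum_{j=1}^N\frac1j\sum_{k=1}^Kp_{1,k}\Big((1-p_{0,k})^j-(1-p_{1,k})^j\Big).
$$

For the pair $\mathbf p_1=(0.3,0.7)$ and $\mathbf p_0=(0.1,0.9)$ simulated in [5], the first five terms of the outer sum are $-0.0800$, $0.0200$, $0.0325$, $0.0298$, and $0.0250$ to four decimals. Thus $\bar D=-0.06$ for $N=2$, and the limiting declaration is false. For $N=5$, $\bar D\approx0.0273$, and it is true. Both values agree with [5].

The condition $\bar D\neq0$ is implicit in [5], whose proof treats the two strict signs. It cannot be dropped. Take $\lambda=0$ and $\mathbf p_1=\mathbf p_0=(1,0,\dots,0)$. The two classes then have identical counts, so $\mathcal L_Z$ is symmetric about zero given $\mathcal X$. Hence $E[P_Z\mid\mathcal X]=1/2$ and $\mathrm{AU}_Z+\mathrm{EU}_Z=\log2$ for every $Z$.

## VI. Discussion

Both proofs start from the mean logarithm of a beta variable and end with a strong law. Between these points, the multinomial summation, differentiation, reindexing, and integration of [5, App. A] are replaced by the one-line identity (10) below. That identity also explains the truncated logarithm in (5). Its $j$-th term comes from the $j$-th training sample, and $(1-p)^j$ is the chance that the category in question is still unseen at that point. The variance lemma of [5] and its proof in [5, App. B] are not needed at all.

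A variance bound is useful if one leaves the model of [5] and lets the true pmfs be an arbitrary fixed sequence satisfying (6), still with bounded training sizes. Even then a crude bound is enough. With $M=N+K-1$, the density of $\hat p_k$ given $n_k=n$ is

$$
M\binom{M-1}{n}x^n(1-x)^{M-1-n}\le M,
$$

so $E[\log^2\hat p_k]\le M\int_0^1\log^2x\,dx=2M$. By (2), the $\ell_i$ then have uniformly bounded variances. Kolmogorov's strong law states that averages of independent centered variables with bounded variances tend to zero almost surely. This gives (8), and the rest of the proof is unchanged.

## VII. Conclusion

The Kaplan–Hare theorem follows from one expectation, computed by symmetry, and the i.i.d. strong law. The argument covers every finite alphabet, randomly heterogeneous nodes, and unequal bounded training sizes. It recovers the exact growth rate $\bar D$ of the log-likelihood ratio and, when $\bar D\ne0$, the vanishing of both uncertainties.

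## Appendix A: Proof of Lemma 1

Put $M=N+K-1$. We first derive the standard mean logarithm of a beta variable. Given $n_k=n$, the coordinate $\hat p_k$ is $\mathrm{Beta}(n+1,M-n)$. For $t>0$, the beta integral gives

$$
E[\hat p_k^{\,t}\mid n_k=n]=\frac{\Gamma(n+1+t)\,\Gamma(M+1)}{\Gamma(n+1)\,\Gamma(M+1+t)}=\prod_{j=n+1}^{M}\frac{j}{j+t}.
$$

Take the right derivative at $t=0$. Monotone convergence justifies this, since $(1-x^t)/t\uparrow-\log x$ as $t\downarrow0$ for $0<x\le1$. The result is

$$
E[\log\hat p_k\mid n_k]=H_{n_k}-H_M. \tag{9}
$$

It remains to average $H_{n_k}$. Let $B_j$ be the indicator that the $j$-th sample equals $k$, let $C_j=B_1+\dots+B_j$, and read $0/0$ as $0$. The nonzero ratios $B_j/C_j$ are successively $1,\frac12,\dots,\frac1{n_k}$, so

$$
H_{n_k}=\sum_{j=1}^N\frac{B_j}{C_j}.
$$

For fixed $j$, the ratios $B_1/C_j,\dots,B_j/C_j$ have the same distribution by symmetry, and their sum is the indicator of $\{C_j>0\}$. Therefore

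$$
E\left[\frac{B_j}{C_j}\right]=\frac{\Pr(C_j>0)}{j}=\frac{1-(1-p_k)^j}{j}. \tag{10}
$$

Summing over $j$ gives $E[H_{n_k}]=H_N+L_N(p_k)$, and taking expectations in (9) gives (7). Since $\log\hat p_k\le0$, (9) also gives $E|\log\hat p_k|\le H_M$. □
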